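\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Dt}{\Delta t}

\begin{document}
\title{On the existence of exact latent dynamics\\ for parameterized PDEs with fronts and shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation theory of \textit{latent dynamics models} (LDMs) rests on a perfect embedding assumption: an encoder, a low-dimensional ODE and a decoder are supposed to reproduce a parameterized family of PDE solutions exactly. We show that this assumption is false with a $C^1$ decoder, even for one of the benchmarks with which it was introduced. We then prove that it is true with a Lipschitz decoder for three classes of problems with $n_\mu$ parameters: smooth problems with analytic dependence on time and parameters, transport of an arbitrary $BV$ profile by analytic fields, and one-dimensional convex conservation laws with analytic flux and data, through the formation and merging of shocks. In each case, $2n_\mu+3$ generic \textit{linear} measurements satisfy a closed Lipschitz ODE and determine the solution through a Lipschitz decoder. The ODE is autonomous whenever the PDE is. No injectivity or nondegeneracy of the parameter-to-solution map is assumed, and the dimension $2n_\mu+3$ cannot be lowered in general. The results hold for the PDE itself, including cases with slowly decaying Kolmogorov widths, and give unconditional error and stability estimates for discrete and learnable LDMs.
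\end{abstract}

\section{Introduction}
A reduced order model (ROM) replaces a parameterized evolution problem, or its full order model (FOM) with $N_h$ degrees of freedom, by a system with $n\ll N_h$ unknowns. Linear ROMs are limited by the Kolmogorov widths of the solution set, which decay slowly in the presence of moving fronts \cite{OR}. Latent dynamics models seek to avoid this limit by combining an encoder $\Psi$, an ODE in $\R^n$ and a nonlinear decoder $\Psi'$ \cite{LP}.

Farenga, Fresca, Brivio and Manzoni \cite{FFBM} developed the numerical analysis of these models. Their stability and convergence estimates require the three components to be Lipschitz continuous. Their approximation theorem starts from the \textit{perfect embedding assumption} \cite[Definition 3.4]{FFBM}, according to which some LDM with $n\ll N_h$ and a $C^1$ decoder is exact. Hypotheses of the same kind underlie \cite{BFFM,TPR1,TPR2}.

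The usual justification is that the solutions depend on only $n_\mu+1$ variables, namely time and the parameters. However, the so-called solution manifold need not be a manifold. The parameter-to-solution map may fail to be injective or immersive, and it collapses a whole face of its domain when the initial datum is the same for all parameters. For solutions with moving discontinuities, it is not even differentiable in $L^1$. General embedding theorems then provide only continuous or H\"older decoders, which do not ensure that the induced latent ODE is well posed. It has thus remained unclear whether the object that an LDM is trained to approximate exists.

\subsection{Contributions}
We answer this question for analytic problems.
\begin{itemize}
\item \textit{Existence.} An exact LDM with a linear encoder, a Lipschitz vector field and a Lipschitz decoder exists in dimension $2n_\mu+3$ (Theorem \ref{thm:main}). This covers every analytic FOM, analytic semilinear parabolic PDEs at positive times, transport of $BV$ profiles, and the inviscid Burgers' equation with shocks.
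\item \textit{Sharpness.} The dimension is optimal in general, and the decoder cannot be required to be differentiable. For the advection-diffusion-reaction benchmark of \cite{FFBM}, a differentiable decoder needs $n\geq N_h=1024$, whereas a Lipschitz decoder exists with $n=9$.
\item \textit{Approximation.} Without any embedding assumption, LDMs built from ReLU networks reach any accuracy with uniformly bounded Lipschitz constants.
\end{itemize}

The main difficulty is to bound the strong norm of the difference of two solutions by finitely many of its moments, with no loss in the exponent. For smooth problems we use resolution of singularities. For discontinuous solutions two further arguments are needed: one exploits the group structure of transport, and the other combines analytic continuation of the multivalued solution with $L^1$ contraction.

The paper is organized as follows. Section 2 formulates the problem, and Section 3 proves the existence theorem. Section 4 treats discrete and learnable models, Section 5 contains the lower bounds, and Section 6 concludes. The external results used in the proofs are stated in Appendix A.

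\subsection{Literature review}
\paragraph{Minimal latent dimension.}
For a Lipschitz map on a compact subset of $\R^d$, Franco, Manzoni and Zunino \cite{FMZ} obtain an exact \textit{continuous} autoencoder of dimension $2d+1$. The theorem of Hunt and Kaloshin \cite{HK} gives a linear encoder with a \textit{H\"older} inverse. It is used in \cite{ABMP} in the study of sensing numbers. Lipschitz continuity is the stability requirement in \cite{CDPW}, and an inverse Lipschitz bound for linear measurements is the main hypothesis of the recovery theory in \cite{CDMS}. We prove such a bound for the solution sets considered here. Inertial manifolds \cite{FST} also yield exact Lipschitz ODEs, but they concern long-time dissipative dynamics and rely on spectral gaps.

\paragraph{Finitely many measurements.}
Analytic models with $d$ parameters can be identified from $2d+1$ generic measurements \cite{Sontag,APSS}. C\^arstea \cite{Carstea} derives H\"older stability from uniqueness, and uses Noetherianity to pass to finitely many measurements. Lipschitz stability is known for $C^1$ maps that are injective and have an injective differential \cite{AS}. We reconstruct the state rather than the parameters, and need none of these three conditions in general.

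\paragraph{Analytic geometry.}
Birbrair, Fernandes and Jelonek \cite{BFJ} show that a closed $d$-dimensional semialgebraic subset of a Euclidean space has a bi-Lipschitz linear projection into $\R^{2d+1}$. Our final reduction of dimension is their argument. Dividing a vector-valued analytic map by a monomial after resolution of singularities is a device from Watanabe's singular learning theory \cite{Watanabe}, and Proposition \ref{prop:smooth} is an application of that idea. To our knowledge, the estimates for discontinuous solutions in Propositions \ref{prop:transport} and \ref{prop:shock} have no earlier counterpart.

\section{Towards an exact ROM}
\subsection{Problem formulation}
Let $\cP\subset\R^{n_\mu}$ be a compact box, and set $K=[t_0,T]\times\cP$ and $d=n_\mu+1$. Points of $K$ are written $a=(t,\mu)$ and $a'=(t',\mu')$. The solution $u(a)=u(t;\mu)$ takes values in a real Banach space $X$, and $\cS=u(K)$ is the solution manifold. A function is \textit{analytic} on a closed set if it extends real-analytically to a neighborhood of that set. We write $\T=\R/\mathbb{Z}$, and $C$ for constants that may change from line to line.

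We consider three classes of problems. Each comes with a sequence $\ell_1,\ell_2,\ldots$ of bounded linear functionals that separates the points of $X$.

\paragraph{(A) Smooth problems.}
The space $X$ is continuously embedded in a Banach space $X_0$, and
\[
\partial_tu=f(t,u;\mu),\qquad f:[t_0,T]\times X\times\cP\to X_0\ \text{ locally Lipschitz}.
\]
We assume that $u\in C^\infty(K;X)$, that $\ell_j\in X_0^*$, and that each $\ell_j\circ u$ is analytic on $K$.

This class contains every FOM whose vector field and initial value are analytic and whose solutions exist on $[t_0,T]$, with $X=X_0=\R^{N_h}$. It also contains semilinear parabolic PDEs with analytic nonlinearity and parameter dependence, if $t_0$ is later than the initial time, because their solutions are then analytic in $(t,\mu)$ \cite[Section 3.4]{Henry}. For the two PDEs studied in \cite{FFBM}, one takes $X=H^1$, $X_0=(H^1)^*$, and the coefficients in the Neumann eigenbasis.

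\paragraph{(B) Transport of a rough profile.}
Here $X=L^1(\T^D)$ with $D\geq1$, and
\[
u_t+b\cdot\nabla u+cu=g,\qquad u(t_0;\mu)=p_0\,(w\circ Y_0)+q_0 .
\]
The coefficients $b,c,g$ are analytic in $(t,x,\mu)$. The functions $p_0>0$ and $q_0$, and the diffeomorphisms $Y_0(\cdot;\mu)$ of $\T^D$, are analytic in $(x,\mu)$. The profile $w\in BV(\T^D)$ is fixed and \textit{arbitrary}.

\paragraph{(C) Conservation laws.}
Here $X=L^1(\T)$, $t_0=0$, and $u$ is the entropy solution of
\[
u_t+F(u;\mu)_x=0,\qquad u(0;\mu)=u_0(\cdot;\mu).
\]
The flux is analytic on $\R\times\cP$ with $\inf F''>0$, where primes on $F$ denote derivatives in its first argument. The datum is analytic on $\T\times\cP$. The final time is arbitrary, and nothing is assumed about the shocks.

\medskip
In (B) and (C), the $\ell_j$ are the real Fourier coefficients. These are transport-dominated problems, and (B) includes the traveling step, the standard example of slowly decaying Kolmogorov widths \cite{OR}.

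\subsection{Exact latent dynamics models}
\begin{definition}[Exact LDM]\label{def:exact}
An \textit{exact LDM} of dimension $n$ is a triple of globally Lipschitz maps $\Psi:X\to\R^n$, $\Psi':\R^n\to X$ and $f_n:[t_0,T]\times\R^n\times\cP\to\R^n$ such that $u_n(t;\mu):=\Psi(u(t;\mu))$ satisfies
\[
\dot u_n(t;\mu)=f_n(t,u_n(t;\mu);\mu),\qquad \Psi'(u_n(t;\mu))=u(t;\mu),\qquad (t,\mu)\in K .
\]
\end{definition}

Neither the encoder nor the decoder has access to $t$ or $\mu$. Compared with \cite[Definition 3.4]{FFBM}, we replace $C^1$ by Lipschitz regularity, and we require the encoder to be correct at all times rather than only at $t_0$. The model can therefore be restarted from any snapshot, as is done in the consistency analysis and in the training on sub-trajectories in \cite{FFBM}.

\section{Existence of the latent dynamics}
\begin{theorem}\label{thm:main}
For every problem of class {\rm (A)}, {\rm (B)} or {\rm (C)} there is $m_0$ with the following property. If $m\geq m_0$ and $n\geq2n_\mu+3$, then for almost every $W\in\R^{n\times m}$ the linear map
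\[
\Psi(v)=W\,(\ell_1(v),\ldots,\ell_m(v))^T
\]
is the encoder of an exact LDM. If the equation does not depend explicitly on $t$, on $\mu$, or on both, then $f_n$ can be chosen with the same property.
\end{theorem}

The main step is to find $m$ and $C$ such that
\begin{equation}\label{eq:FD}
\|u(a)-u(a')\|_X\leq C\max_{j\leq m}|\ell_j(u(a)-u(a'))|\qquad\text{for all }a,a'\in K .
\end{equation}
We prove \eqref{eq:FD} for the three classes in turn, and then construct the model. The labels (R1)--(R6) refer to Appendix A.

\subsection{Smooth problems}
Let $Q=[-1,1]^r$ and $\alpha\in\mathbb{N}_0^r$. We call a $C^\infty$ map $G$ from $Q$ to a normed space \textit{$\alpha$-flat} if $\partial_i^kG=0$ on $\{y_i=0\}$ for all $i$ and all $k<\alpha_i$. Taylor's formula, applied in one variable at a time, gives
\begin{equation}\label{eq:flat}
G\text{ is $\alpha$-flat}\quad\Longleftrightarrow\quad\|G(y)\|\leq C|y^\alpha|\ \text{ on }Q\text{ for some }C,
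\end{equation}
and one may then take $C=\sup_Q\|\partial^\alpha G\|$. The left-hand condition can be checked on a separating set of functionals, whereas the right-hand one is an estimate in norm.

\begin{lemma}\label{lem:charts}
Let $\mathcal F$ be a family of analytic functions on a compact box $\cB\subset\R^r$, not all zero. There are $g_1,\ldots,g_m\in\mathcal F$ such that $\rho=(g_1^2+\cdots+g_m^2)^{1/2}$ has the following properties.
\begin{itemize}
\item[(i)] Every $g\in\mathcal F$ satisfies $|g|\leq C_g\,\rho$ on $\cB$.
\item[(ii)] The box $\cB$ is covered by the images of finitely many analytic maps $\pi:Q\to\cB$. For each of them there is $\alpha$ with $C^{-1}|y^\alpha|\leq\rho(\pi(y))\leq C|y^\alpha|$ on $Q$.
\end{itemize}
In particular, $g\circ\pi$ is $\alpha$-flat for every $g\in\mathcal F$.
\end{lemma}
\begin{proof}
By (R1), the ideal generated by $\mathcal F$ is generated by finitely many members $g_1,\ldots,g_m$. Analytic functions on $\cB$ are bounded, so (i) follows.

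Write $\cB=\prod_i[c_i-s_i,c_i+s_i]$ and let $\kappa(\theta)=(c_i+s_i\sin\theta_i)_i$. This map sends $\R^r$ into $\cB$ and $[-2,2]^r$ onto $\cB$. Apply (R2) to $\rho^2\circ\kappa$, obtaining $\chi:M\to\R^r$. Cover the compact set $\chi^{-1}([-2,2]^r)$ by finitely many closed coordinate cubes, each rescaled to $Q$, on which $\rho^2\circ\kappa\circ\chi$ is a monomial times a nonvanishing function. The exponents are even because $\rho^2\geq0$. The restrictions $\pi$ of $\kappa\circ\chi$ to these cubes satisfy (ii). The last assertion follows from \eqref{eq:flat}.
\end{proof}

\begin{proposition}\label{prop:smooth}
Let $V$ be a normed space, $\cB$ a compact box and $G\in C^\infty(\cB;V)$. Suppose that $\Lambda\subset V^*$ separates points and that $\ell\circ G$ is analytic on $\cB$ for all $\ell\in\Lambda$. Then there are a finite set $\Lambda_0\subset\Lambda$ and a constant $C$ such that $\|G\|_V\leq C\max_{\ell\in\Lambda_0}|\ell(G)|$ at every point of $\cB$.
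\end{proposition}
\begin{proof}
We may assume $G\not\equiv0$. Apply Lemma \ref{lem:charts} to the functions $\ell\circ G$. In each chart $\pi$, all the functions $\ell\circ G\circ\pi$ are $\alpha$-flat. Since $\Lambda$ separates points, so is $G\circ\pi$. Hence $\|G(\pi(y))\|\leq C|y^\alpha|\leq C\rho(\pi(y))$. The finitely many charts cover $\cB$.
\end{proof}

Taking $\cB=K\times K$ and $G(a,a')=u(a)-u(a')$ proves \eqref{eq:FD} for class (A).

\subsection{Transport of rough profiles}
In class (B), the first derivatives of $a\mapsto u(a)$ are in general only measures, and higher derivatives are only distributions. Taylor's formula in $L^1$ is thus unavailable. We use the group structure to show that one derivative of $w$ suffices, whatever the size of $\alpha$.

\begin{proposition}\label{prop:transport}
Estimate \eqref{eq:FD} holds for class {\rm (B)}.
\end{proposition}
\begin{proof}
The proof has three parts.

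\medskip\noindent\textit{(i) Reduction to a chart.}
The affine maps
\begin{equation}\label{eq:group}
Uv=p\,(v\circ Y)+q,
\end{equation}
with $p>0$ and $q$ smooth and $Y$ a smooth diffeomorphism of $\T^D$, form a group. The linear part $\bar Uv=p\,(v\circ Y)$ is bounded on $L^1$. It acts on distributions through its adjoint
\[
\bar U^*\varphi=\big((p\varphi)\circ Y^{-1}\big)\,|\det DY^{-1}| .
\]
By the method of characteristics, $u(a)=U_aw$, where the coefficients $p,q,Y$ of $U_a$ are analytic in $(x,a)$. For a trigonometric polynomial $\varphi$, the function
\begin{equation}\label{eq:pair}
\langle u(a),\varphi\rangle=\int w\,\bar U_a^*\varphi\,dx+\int q_a\,\varphi\,dx
\end{equation}
is therefore analytic on $K$.

We may assume that $u$ is not constant on $K$. Apply Lemma \ref{lem:charts} to the functions $\ell_j(u(a)-u(a'))$ on $K\times K$, and fix a chart $\pi(y)=(a(y),a'(y))$ with exponent $\alpha$. It suffices to prove
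\begin{equation}\label{eq:goal}
\|E(y)\|_{L^1}\leq C|y^\alpha|,\qquad E(y):=u(a(y))-u(a'(y)).
\end{equation}
This is clear if $\alpha=0$. We may thus assume $\alpha_1\geq1$.

\medskip\noindent\textit{(ii) Weak flatness.}
Call a family of distributions $H(y)$ \textit{weakly $\beta$-flat} if $y\mapsto\langle H(y),\varphi\rangle$ is $\beta$-flat for every $\varphi\in C^\infty(\T^D)$. By Lemma \ref{lem:charts}, $\langle E(y),\varphi\rangle$ is $\alpha$-flat when $\varphi$ is a trigonometric polynomial. By \eqref{eq:pair}, its derivatives of order $k$ depend continuously on $\varphi\in C^k$. By density, $E$ is weakly $\alpha$-flat.

For every family $H$ used below, $\langle H(y),\varphi_z\rangle$ is smooth in $(y,z)\in Q\times Q$ whenever $\varphi_z(x)$ is smooth in $(x,z)$. Indeed, as in \eqref{eq:pair}, the pairing is an integral of smooth functions against $w$ and $1$. For such families we have the following rule:
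\begin{quote}
if $H$ is weakly $\beta$-flat and $V_y$ is a smooth family of maps of the form \eqref{eq:group}, then $\bar V_yH(y)$ is weakly $\beta$-flat.
\end{quote}
To see this, set $h(y,z)=\langle H(y),\bar V_z^*\varphi\rangle$. This function is smooth, and it is $\beta$-flat in $y$ for each $z$. By \eqref{eq:flat}, $|h(y,z)|\leq C|y^\beta|$ uniformly in $z$. Hence $h(y,y)$ is $\beta$-flat.

\medskip\noindent\textit{(iii) The strong estimate.}
Define
\[
R_y=U_{a'(y)}^{-1}U_{a(y)},\qquad G(y)=R_yw-w,\qquad\text{so that}\quad E(y)=\bar U_{a'(y)}G(y).
\]
By the rule, $G$ is weakly $\alpha$-flat. Hence $\partial_1G$ is weakly $(\alpha-e_1)$-flat, where $\partial_1=\partial/\partial y_1$. If $p,q,Y$ now denote the coefficients of $R_y$, then in the sense of distributions
\begin{equation}\label{eq:nu}
\partial_1G(y)=\bar R_y\nu_y,\qquad \nu_y=\xi_y\cdot Dw+\eta_yw+\zeta_y,
\end{equation}
where
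\[
\xi_y=(\partial_1Y)\circ Y^{-1},\qquad\eta_y=(\partial_1p/p)\circ Y^{-1},\qquad\zeta_y=(\partial_1q/p)\circ Y^{-1}.
\]
For smooth $w$ this is the chain rule. The general case follows because both sides, paired with a smooth function, are continuous in $w\in L^1$. By the rule again, $\nu_y$ is weakly $(\alpha-e_1)$-flat.

In $\nu_y$, the fixed measures $Dw$ and $w\,dx$ are multiplied by smooth functions, but they are not moved. Thus $y\mapsto\nu_y$ is a $C^\infty$ map into the Banach space of finite measures. Smooth functions separate measures, so this map is $(\alpha-e_1)$-flat, and \eqref{eq:flat} gives
\[
\|\nu_y\|_{TV}\leq C|y^{\alpha-e_1}| .
\]
Finally, $G=0$ on $\{y_1=0\}$, and the operators $\bar R_y^*$ are uniformly bounded in the supremum norm. For smooth $\varphi$ with $|\varphi|\leq1$, and $y(s)=(s,y_2,\ldots,y_r)$, we obtain
\[
|\langle G(y),\varphi\rangle|=\Big|\int_0^{y_1}\langle\nu_{y(s)},\bar R_{y(s)}^*\varphi\rangle\,ds\Big|\leq C|y^\alpha| .
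\]
Hence $\|G(y)\|_{L^1}\leq C|y^\alpha|$. The operators $\bar U_{a'}$ are uniformly bounded on $L^1$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Conservation laws with shocks}
In class (C), even the Fourier coefficients need not be analytic in $a$. We show that the difference of two nearby solutions on a single interval without shocks controls their difference everywhere. As a result, the singularities never have to be classified.

\begin{proposition}\label{prop:shock}
Estimate \eqref{eq:FD} holds for class {\rm (C)}.
\end{proposition}
\begin{proof}
We regard functions on $\T$ as periodic functions on $\R$. The proof has five parts.

\medskip\noindent\textit{(i) The multivalued solution determines the entropy solution.}
For $a=(t,\mu)$, the shear
\[
\sigma_a(y,v)=(y+tF'(v;\mu),\,v)
\]
is an analytic diffeomorphism of $\R^2$. Given a smooth periodic datum $\omega$, the set $\Gamma=\sigma_a(\operatorname{graph}\omega)$ is an embedded curve diffeomorphic to $\R$. It is parameterized by $y\mapsto(x(y),\omega(y))$, where $x(y)=y+tF'(\omega(y);\mu)$.

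Let $t>0$. The critical points of the Lax--Oleinik functional (R3) at the position $x$ are the solutions of $x(y)=x$. Its value at such a point is
\[
J(y)=\int_0^y\omega+tF^*(F'(\omega(y);\mu);\mu),\qquad\text{and}\qquad \frac{dJ}{dy}=\omega(y)\frac{dx}{dy}.
\]
Thus $J$ is a primitive of the form $v\,dx$ along $\Gamma$, and such a primitive is unique up to a constant. For almost every $x$, the entropy solution is the height of the point of $\Gamma$ above $x$ at which this primitive is least. This description also holds for $t=0$. It involves \textit{only the curve $\Gamma$}, and not the time, flux or datum that produced it.

We write $\Gamma_a=\sigma_a(\operatorname{graph}u_0(\cdot;\mu))$. This curve is the zero set of the analytic function
\[
N_a(x,v)=v-u_0(x-tF'(v;\mu);\mu),
\]
whose gradient never vanishes, since $N_a(\sigma_a(y,v))=v-u_0(y;\mu)$.

\medskip\noindent\textit{(ii) Intervals without shocks.}
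Fix $a_0\in K$. We claim that $u(x;a)$ is jointly analytic near $(x_0,a_0)$ for every $x_0$ outside a countable set.

The function $x(y)$ associated with $\Gamma_{a_0}$ is analytic and satisfies $x(y+1)=x(y)+1$. It is therefore proper, and has finitely many critical values modulo $1$. Over a small interval avoiding them, and for $a$ near $a_0$, the curve $\Gamma_a$ consists of finitely many disjoint graphs $v_i(x;a)$, analytic in $(x,a)$. The corresponding values $J_i(x;a)$ of the primitive satisfy $\partial_x(J_i-J_k)=v_i-v_k\neq0$ for $i\neq k$. So, for $a=a_0$, ties occur at finitely many points of the interval. Near any other point the minimizing index is constant in $(x,a)$, which proves the claim.

Since $|u|\leq\max|u_0|$, dominated convergence also shows that $u:K\to L^1$ is continuous.

\medskip\noindent\textit{(iii) Coinciding solutions have the same curve.}
Suppose that $u(a_0)=u(a_0')$. By (ii), there are a closed interval $I$ of length in $(0,1)$ and a compact box $\cB$, a neighborhood of $(a_0,a_0')$ in $K\times K$, such that $u(x;a)$ and $u(x;a')$ are analytic on $I\times\cB$. We shall shrink $\cB$ when necessary.

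The curves $\Gamma_{a_0}$ and $\Gamma_{a_0'}$ share the arc formed by the graph of $u(a_0)$ over $I$. Thus $N_{a_0}$ vanishes on an arc of the connected analytic curve $\Gamma_{a_0'}$, and hence on all of it. By symmetry, $\Gamma_{a_0}=\Gamma_{a_0'}$.

Consider the function $N_a\circ\sigma_{a'}$ of $(y,v)$. It is periodic in $y$, and its zeros satisfy $|v|\leq\max|u_0|$. At $(a_0,a_0')$, its zero set is the graph of $u_0(\cdot;\mu_0')$. Its gradient is nonzero and normal to that graph, so its derivative in $v$ does not vanish there. By the implicit function theorem and compactness, for $(a,a')\in\cB$ its zero set is the graph of a periodic function $\omega(y;a,a')$, analytic in all variables. In other words,
\[
\Gamma_a=\sigma_{a'}\big(\operatorname{graph}\omega(\cdot;a,a')\big).
\]
By (i), $u(a)$ is then the entropy solution \textit{at time $t'$, with flux $F(\cdot;\mu')$}, issuing from $\omega$. We may therefore compare it with $u(a')$ by $L^1$ contraction:
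\begin{equation}\label{eq:c1}
\|u(a)-u(a')\|_{L^1}\leq\sup_\R|\delta|,\qquad\delta(y;a,a'):=\omega(y;a,a')-u_0(y;\mu').
\end{equation}

\medskip\noindent\textit{(iv) Control from the interval $I$.}
The foot of the characteristic, $y=x-t'F'(u(x;a');\mu')$, is injective as a function of $x\in I$ and continuous in $(x,a')$. After shrinking $\cB$, its range contains a fixed interval $I'$ of positive length. Take $y\in I'$ and the corresponding $x\in I$. Then, for some $\tilde y$,
\[
\sigma_{a'}^{-1}(x,u(x;a'))=(y,u_0(y;\mu')),\qquad\sigma_{a'}^{-1}(x,u(x;a))=(\tilde y,\omega(\tilde y)).
\]
These points are at distance at most $C|u(x;a)-u(x;a')|$, and $\omega$ is Lipschitz in $y$, uniformly on $\cB$. Hence
\begin{equation}\label{eq:c2}
\sup_{I'}|\delta|\leq C\sup_I|u(a)-u(a')| .
\end{equation}

We now apply Proposition \ref{prop:smooth} twice on $\cB$. First, let $V$ be the space of periodic analytic functions with the supremum norm, and let $G=\delta$. Evaluations at points of $I'$ separate $V$, so
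\begin{equation}\label{eq:c3}
\sup_\R|\delta|\leq C\sup_{I'}|\delta| .
\end{equation}
Second, let $V=C(I)$ and $G=(u(a)-u(a'))|_I$, and let $\Lambda$ consist of the integrals against smooth functions supported in $I$. This bounds the right-hand side of \eqref{eq:c2} by finitely many such integrals. Together with \eqref{eq:c1}--\eqref{eq:c3}, we obtain smooth functions $\varphi_1,\ldots,\varphi_k$ on $\T$ such that
\begin{equation}\label{eq:c4}
\|u(a)-u(a')\|_{L^1}\leq C\max_{i\leq k}|\langle u(a)-u(a'),\varphi_i\rangle|
\end{equation}
on $\cB$.

\medskip\noindent\textit{(v) Conclusion.}
If instead $u(a_0)\neq u(a_0')$, one smooth function separates them, and \eqref{eq:c4} holds near $(a_0,a_0')$ by continuity. By compactness, an estimate \eqref{eq:c4} holds on all of $K\times K$. Replace each $\varphi_i$ by a trigonometric polynomial at uniform distance at most $1/(2C)$. The error is at most half the left-hand side and can be absorbed, which gives \eqref{eq:FD}.
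\end{proof}

\subsection{Construction of the model}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $m_0$ so that \eqref{eq:FD} holds. Let $m\geq m_0$ and $L=(\ell_1,\ldots,\ell_m)^T$.

\medskip\noindent\textit{(i) The encoder.}
The map $L\circ u$ is definable in the sense of (R4). In classes (A) and (B), this holds because it is analytic on $K$. In class (C), part (i) of the preceding proof gives $u(x;a)=u_0(y;\mu)$ for almost every $x\in[0,1]$, where $y$ is the least minimizer of $J$ subject to $x(y)=x$. Here $y$ lies in a fixed compact interval, and $J$ and $x(y)$ are analytic in $(y,a)$. So this representative of $u$ is bounded and globally subanalytic, and its Fourier coefficients are definable by (R4).

It follows that $Z=L(\cS)$ is definable and has dimension at most $d$. We may assume that it has more than one point. The compact set
\[
\Sigma=\operatorname{closure}\Big\{\frac{z-z'}{|z-z'|}:\ z,z'\in Z,\ z\neq z'\Big\}
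\]
is definable and has dimension at most $2d$. Since $n\geq2d+1$, the set of pairs $(s,W)\in\Sigma\times\R^{n\times m}$ with $Ws=0$ has dimension at most $2d+n(m-1)<nm$. Its projection to $\R^{n\times m}$ is a null set. For every other $W$ we have $\min_{s\in\Sigma}|Ws|>0$. By \eqref{eq:FD}, the map $\Psi=WL$ then satisfies
\begin{equation}\label{eq:bilip}
\|v-v'\|_X\leq C|\Psi v-\Psi v'|,\qquad v,v'\in\cS .
\end{equation}

\medskip\noindent\textit{(ii) The decoder.}
By \eqref{eq:bilip}, $\Psi|_\cS$ has a Lipschitz inverse on $\Psi(\cS)$. By (R5), this inverse extends to a Lipschitz map $\Psi':\R^n\to X$.

\medskip\noindent\textit{(iii) The latent dynamics.}
We have $\frac{d}{dt}\Psi u=h(t,u;\mu)$, where $h=\Psi\circ f$ in class (A). In classes (B) and (C), write $(\Psi v)_i=\int v\psi_i\,dx$. The weak formulations give, respectively,
\[
h_i(t,v;\mu)=\int\Big(v\,\big(\nabla\cdot(b\psi_i)-c\psi_i\big)+g\psi_i\Big)dx,\qquad h_i(v;\mu)=\int F(v;\mu)\,\partial_x\psi_i\,dx .
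\]
In all cases $h$ is Lipschitz on $[t_0,T]\times\cS\times\cP$. Indeed, $\cS$ is compact in (A), bounded in $L^1$ in (B), and bounded in $L^\infty$ in (C). Since $u$ is continuous in $t$ with values in $X$, the equation for $\Psi u$ holds classically.

Set $f_n(t,z;\mu)=h(t,\Psi'(z);\mu)$ for $z\in\Psi(\cS)$. This map is Lipschitz. Extending it by (R5), as a function of only those variables on which it depends, completes the proof.
\end{proof}

\paragraph{Spatial coherence.}
The latent states computed in \cite{FFBM} resemble the solution on a coarse grid. There are exact models of this kind, whose encoder is a local averaging operator.

\begin{corollary}
For a problem of class {\rm (B)} or {\rm (C)} there is $H_0>0$ with the following property. If $\lambda_1,\ldots,\lambda_n$ are the multilinear hat functions of a uniform periodic grid of spacing at most $H_0$, then $\Psi v=(\int v\lambda_i\,dx)_{i\leq n}$ is the encoder of an exact LDM.
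\end{corollary}
\begin{proof}
Let $C$ be the constant in \eqref{eq:FD}. For small $H_0$, the $m$ trigonometric functions in \eqref{eq:FD} are uniformly within $1/(2C)$ of their nodal interpolants. Absorbing the error gives \eqref{eq:bilip}. Parts (ii) and (iii) above apply, since they only require the $\psi_i$ to be Lipschitz.
\end{proof}

\section{Discrete and learnable latent dynamics models}
\subsection{Approximation results}
Fix an explicit Runge--Kutta scheme of order at least one, with increment function $\Phi$, and let $t_k=t_0+k\Dt$. Given an initial perturbation $\delta_0\in X$, the learnable discrete LDM reads
\[
\hat u_n^0=\Psi(u(t_0;\mu)+\delta_0),\qquad\hat u_n^{k+1}=\hat u_n^k+\Dt\,\Phi(t_k,\hat u_n^k;\Dt,f_{n,\theta},\mu),\qquad\hat u^k=\Psi'_\theta(\hat u_n^k).
\]
By a network with values in $X$ we mean one whose last layer forms a linear combination of fixed elements of $X$, each counted as one weight.

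\begin{corollary}\label{cor:nn}
Consider a problem of class {\rm (A)}, {\rm (B)} or {\rm (C)}, and an encoder from Theorem \ref{thm:main} with $n=2n_\mu+3$. For every $\varepsilon\in(0,1)$ there are ReLU networks $f_{n,\theta}$ and $\Psi'_\theta$, with $O(\varepsilon^{-(n_\mu+1)})$ and $O(\varepsilon^{-n})$ weights respectively and with Lipschitz constants at most $C$, such that
\[
\max_{t_k\leq T}\|u(t_k;\mu)-\hat u^k\|_X\leq C\,(\varepsilon+\Dt+\|\delta_0\|_X)
\]
for all $\mu\in\cP$, $\delta_0\in X$ and $0<\Dt\leq T-t_0$. The constant $C$ is independent of $\varepsilon$, $\Dt$, $\mu$ and $\delta_0$.
\end{corollary}
\begin{proof}
The function $u_n(t_0;\cdot)$ is analytic, so $u_n$ is Lipschitz on $K$ by Gronwall's lemma. Hence $\mathcal Z=\{(t,u_n(t;\mu),\mu):(t,\mu)\in K\}$ has an $\varepsilon$-net $(\zeta_j)$, in the norm $|\cdot|_1$, with $O(\varepsilon^{-d})$ points. Let $M$ be a Lipschitz constant of the components of $f_n$ in this norm, and set
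\[
(f_{n,\theta})_i(\zeta)=\min_j\big\{(f_n)_i(\zeta_j)+M|\zeta-\zeta_j|_1\big\}.
\]
This is a ReLU network of the stated size. Its components are $M$-Lipschitz, and are within $2M\varepsilon$ of those of $f_n$ on $\mathcal Z$.

Consequently, $\Phi$ is uniformly Lipschitz in the state and differs from $f_{n,\theta}$ by $O(\Dt)$ on $\mathcal Z$. Since $\dot u_n$ is Lipschitz in $t$, the truncation error along $u_n$ is $O(\varepsilon+\Dt)$. The discrete Gronwall lemma gives $|u_n(t_k;\mu)-\hat u_n^k|\leq C(\varepsilon+\Dt+\|\delta_0\|_X)$.

For $\Psi'_\theta$, first project onto a fixed cube containing $\Psi(\cS)$. Then apply the piecewise affine interpolant of $\Psi'$ on a uniform Kuhn triangulation of the cube, with mesh size of order $\varepsilon$. The projection and each of the $O(\varepsilon^{-n})$ hat functions are ReLU networks of size depending only on $n$. The interpolant has error $O(\varepsilon)$ and a Lipschitz constant independent of $\varepsilon$.
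\end{proof}

Compared with \cite[Theorem 3.5]{FFBM}, no embedding is assumed, the latent dimension is known, and stability is uniform in $\varepsilon$. For a FOM, the encoder has $nN_h$ weights instead of $O(n\varepsilon^{-N_h})$. When the corollary is applied to the PDE itself, no mesh enters the constants, so the explicit scheme is subject to no mesh-dependent restriction on $\Dt$.

\subsection{Time-continuity}
The time-continuous approximation property \cite[Definition 2.1]{FFBM} asks that the error on finer time grids be bounded by a multiple of the error on the training grid. The constant obtained in \cite{FFBM} depends on the errors of the particular network. When the latent ODE is integrated exactly, Proposition \ref{prop:smooth} gives a constant that is uniform over the weights. The argument is a Bernstein-type inequality for analytic families, in the spirit of \cite{RY}.

\begin{corollary}
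Consider an analytic FOM and a fixed LDM architecture that is analytic in its inputs and weights, such as a $\tanh$ network. Let the weights $\theta$ range over a compact box $\Theta$, and suppose that the latent trajectories exist on $[t_0,T]$. Let $e(t;\mu,\theta)$ be the error of the exactly integrated model. There is $M>0$ such that, whenever $\Dt<1/M$,
\[
\sup_{t_0\leq t\leq T}\|e(t;\mu,\theta)\|\leq\frac{1}{1-M\Dt}\,\max_{t_k\leq T}\|e(t_k;\mu,\theta)\|\qquad\text{for all }(\mu,\theta)\in\cP\times\Theta .
\]
\end{corollary}
\begin{proof}
The error is analytic in $(t,\mu,\theta)$. Apply Proposition \ref{prop:smooth} on $\cP\times\Theta$, with $V=C^1([t_0,T];\R^{N_h})$ and with point evaluations of the components. This gives $\sup_t\|\partial_te\|\leq M\sup_t\|e\|$. Hence $\sup_t\|e\|\leq\max_k\|e(t_k)\|+M\Dt\sup_t\|e\|$.
\end{proof}

\section{Sharpness results}
\subsection{Regularity of the decoder}
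The next obstruction uses the encoder only at $t_0$. It therefore applies to the perfect embedding assumption in its original form.

\begin{proposition}\label{prop:C1}
Suppose that $u(t_0;\mu)$ does not depend on $\mu$, and that $u$ is differentiable in time at $t_0$. Suppose that $u(t;\mu)=\Psi'(u_n(t;\mu))$ on $K$, where $u_n(\cdot;\mu)$ is a Lipschitz curve in $\R^n$ starting at $z_0=\Psi(u(t_0;\mu))$. If $\Psi'$ is differentiable at $z_0$, then
\[
n\geq\dim\operatorname{span}\{\partial_tu(t_0;\mu):\mu\in\cP\}.
\]
\end{proposition}
\begin{proof}
We have $u(t;\mu)-u(t_0;\mu)=D\Psi'(z_0)(u_n(t;\mu)-z_0)+o(t-t_0)$. Dividing by $t-t_0$ shows that $\partial_tu(t_0;\mu)$ lies in the range of $D\Psi'(z_0)$. This subspace has dimension at most $n$ and does not depend on $\mu$.
\end{proof}

\paragraph{The advection-diffusion-reaction benchmark.}
The second test case of \cite{FFBM} is linear, is posed on $\Omega=(0,1)^2$, and has $n_\mu=3$. Its initial datum is zero, and its source is $\gamma(x-(\mu_2,\mu_3))$ for a fixed Gaussian $\gamma$. Let $\phi_i$ be the finite element basis and $\mathbf M$ the mass matrix. Then
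\[
\dot{\mathbf u}_h(0;\mu)=\mathbf M^{-1}\mathbf g(\mu),\qquad g_i(\mu)=\int_\Omega\gamma(x-(\mu_2,\mu_3))\,\phi_i(x)\,dx .
\]
These vectors span $\R^{N_h}$. Indeed, suppose that $\sum_ic_ig_i=0$ on $\cP$. Then the convolution of $\gamma$ with $\mathbf 1_\Omega\sum_ic_i\phi_i$ vanishes on an open set, and hence everywhere by analyticity. The Fourier transform of $\gamma$ has no zeros, so all $c_i$ vanish. If the source is interpolated at the nodes, the same argument applies with point masses in place of the $\phi_i$.

By Proposition \ref{prop:C1}, every exact model with a differentiable decoder has $n\geq N_h$. Thus \textit{the perfect embedding assumption of \cite{FFBM} fails for this benchmark on every mesh}. The FOM is analytic, so Theorem \ref{thm:main} provides an exact Lipschitz model with $n=9$ on every mesh. The obstruction concerns exact representation, and does not contradict the approximations computed in \cite{FFBM}.

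\subsection{Latent dimension}
\begin{proposition}
For every $n_\mu$ there is a problem, belonging to both {\rm (A)} and {\rm (B)}, whose solution manifold admits no continuous injection into $\R^{2n_\mu+2}$. In particular, every exact LDM for it has $n\geq2n_\mu+3$, even with a nonlinear encoder.
\end{proposition}
\begin{proof}
Let $v_0,\ldots,v_{10}=v_0$ be an Euler circuit of the complete graph $K_5$ on $\{1,\ldots,5\}$. Choose a polynomial $\lambda$ with $\lambda(j/10)=v_j$, and set
\[
q(s)=\prod_{j=0}^{10}(s-j/10),\qquad\beta(s)=(\lambda(s),q(s),sq(s)).
\]
For $s\neq s'$, we have $\beta(s)=\beta(s')$ exactly when $s$ and $s'$ are nodes with the same label. Hence $\beta([0,1])$ is homeomorphic to $K_5$.

Take $K=[0,1]^d$ and fix $3d$ linearly independent trigonometric polynomials. Let $u(t;\mu)$ be their combination with coefficient vector $(\beta(t),\beta(\mu_1),\ldots,\beta(\mu_{n_\mu}))$. It solves $u_t=g$ with analytic source and datum. The set $\cS$ is homeomorphic to $(K_5)^d$, and (R6) applies.
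\end{proof}

\subsection{Role of the hypotheses}
Both examples below use the fact that the encoder of an exact LDM is bi-Lipschitz on $\cS$.

\paragraph{Smoothness does not suffice.}
For each $k\geq1$, choose a smooth curve in $\R^{N_h}$, supported in $(2^{-k-1},2^{-k})$, that visits every point of $\{1,\ldots,k\}^{N_h}$. Multiply these curves by positive constants that decrease fast enough, and add them. The sum $\beta$ is $C^\infty$ and solves the FOM $\dot u=\dot\beta(t)$. Its image contains a scaled copy of every such grid. A bi-Lipschitz embedding in $\R^n$ gives $k^{N_h}\leq Ck^n$ for all $k$, by comparing volumes. So $n\geq N_h$.

\paragraph{Piecewise analyticity does not suffice.}
The equation $u_t+u_x=\delta_{x=\mu}$ with zero datum, $\mu\in[0,1/2]$ and $t\leq1/4$, has the solution $u=\mathbf 1_{[\mu,\mu+t]}$. This family is Lipschitz in $L^1$ and piecewise constant, with linear interfaces. For each $N\geq2$, it contains $N$ indicators of disjoint intervals of length $1/(2N)$, which are pairwise equidistant. The same comparison of volumes shows that no exact LDM exists in \textit{any} dimension. Thus Propositions \ref{prop:transport} and \ref{prop:shock} depend on the structure of the equations, and not only on the number of parameters and the regularity of the fronts.

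\section{Conclusions}
For the three classes considered here, the existence of an exact and stable latent dynamics need not be assumed. A linear encoder with $2n_\mu+3$ outputs suffices, even when the solutions contain rough fronts or interacting shocks. The appropriate regularity for the decoder is Lipschitz continuity, since differentiability can rule out any reduction of dimension.

The results have several limits. The constants come from Noetherianity and compactness, and are not explicit. They may grow with $T$, and they may depend on the mesh when the theorem is applied to a FOM rather than to the PDE. Parabolic PDEs, unlike their semi-discretizations, are covered in general only after the initial time. Optimality of the dimension is proved for classes (A) and (B), and is left open within class (C). Finally, we do not address the cost of finding the model by training. Effective constants, and an extension to systems of conservation laws, are natural next questions.

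\appendix
\section{Results used in the proofs}
\begin{itemize}
\item[(R1)] \textit{Noetherianity} \cite{Frisch}. The ring of germs of real-analytic functions along a compact box in $\R^r$ is Noetherian.

\item[(R2)] \textit{Hironaka's resolution of singularities} (see \cite[Section 4]{BM}). Let $g\not\equiv0$ be real-analytic on $\R^r$. There are an $r$-dimensional analytic manifold $M$ and a proper surjective analytic map $\chi:M\to\R^r$ with the following property. In suitable coordinates centered at any point of $M$, the function $g\circ\chi$ is a monomial times a nonvanishing analytic function.

\item[(R3)] \textit{Entropy solutions} \cite{Dafermos}. Let $F$ be smooth and uniformly convex, with Legendre transform $F^*$, and let $\omega$ be bounded. For $t>0$ and almost every $x$, the functional
\[
y\mapsto\int_0^y\omega+tF^*\Big(\frac{x-y}{t}\Big)
\]
has a unique minimizer $y$, and the entropy solution with datum $\omega$ equals $(F')^{-1}((x-y)/t)$. For a fixed flux and periodic data, the solution operator is a contraction in $L^1(\T)$.

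\item[(R4)] \textit{Definable sets} \cite{CLR,vdD,vdDM}. A set or function is globally subanalytic if it is given by a first-order formula over the ordered real field with analytic functions restricted to compact boxes. We call it \textit{definable} if the exponential function is also allowed. If $g(x,a)$ is bounded and globally subanalytic, then $a\mapsto\int_0^1g(x,a)\,dx$ is definable. The definable sets form an o-minimal structure. Their dimension does not increase under definable maps or closure, and a definable family with $k$-dimensional fibers over an $l$-dimensional base has dimension $k+l$. A definable subset of $\R^N$ of dimension less than $N$ is a null set.

\item[(R5)] \textit{Lipschitz extension} \cite{JLS}. A Lipschitz map from any subset of $\R^n$ to a Banach space extends to a Lipschitz map on $\R^n$. The Lipschitz constant increases by a factor depending only on $n$.

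\item[(R6)] \textit{Products of graphs} \cite[Theorem 1]{Skopenkov}. The product $(K_5)^d$ admits no topological embedding in $\R^{2d}$.
\end{itemize}

\end{document}
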